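# The Predictive Cost of Consistent Class-wise Gaussian Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a generative classifier can model weakly correlated data if each class is fitted separately and classification is to be consistent. The classes are Gaussian and of equal size $n$, their covariance spectra are bounded away from zero and infinity, and the dimension $d$ is proportional to $n$. No consistent rule for the Wishart hyperparameters of the Bayesian quadratic classifier can guarantee more than $3/4$ of the attainable gain in predictive log-likelihood over white noise. The same bound holds for all Gaussian mixtures whose component covariances are asymptotically at least the identity. The constant is sharp. Replacing a double integral in the evidence by a single integral gives a rule that attains it without cross-validation. For every limiting ratio $d/n$, and also for strong correlations, this rule has vanishing error down to the minimax order of class separation.

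## 1 Introduction

A generative classifier learns one probability density for each class, and assigns a new sample to the class whose density is largest there. For Gaussian classes with Wishart priors, the Bayesian predictive densities are known in closed form [2, 3]. When the dimension $d$ is comparable to the class size $n$, they depend strongly on the hyperparameters, which are usually chosen by cross-validation [3, 4]. Sheikh and Coolen [1] proposed two models, A and B, that maximize the evidence instead. The evidence factorizes over classes, so each density is then learned from its own class alone.

One might hope to improve such a classifier by improving its densities. However, better probability estimates need not give better decisions [5], and mismatched training data can outperform matched data [6]. Suppose that two classes share a pattern of correlations, which is slightly stronger in the second. The pattern is more easily learned from the second class, so its density may predict the first class better than the first class's own density does.

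Earlier high-dimensional studies remove biases by adjusting the discriminant scores. Aoshima and Yata [7] do so for non-sparse data with $d\gg n$. For $d<n$, Yang and Cheng [8] rescale and recentre the unregularized quadratic rule, and obtain vanishing error at squared separations above order $\sqrt d$. Elkhalil et al. [9] compute the limiting error of the ridge-regularized rule. Bejaoui et al. [10] tune its penalties and threshold jointly across classes, for covariances that differ appreciably in about $\sqrt d$ directions. Phase diagrams for sparse precision matrices are given in [11]. These studies do not ask the scores to be accurate predictive densities, and we know of no earlier bound on the predictive accuracy that consistency allows.

In this paper we find that bound for weakly correlated Gaussian classes of equal size. A consistent class-wise method in the Wishart family can guarantee three quarters of the attainable predictive gain, and no more. The bound extends to arbitrary densities that obey a curvature condition. We also construct a hyperparameter rule, model C, that attains it. This rule needs one matrix diagonalization per class, and is consistent at the minimax order of separation whether $d$ is smaller or larger than $n$.

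Section 2 defines the models and states the results. Section 3 proves the bound. Section 4 analyses the hyperparameters and predictive gain of model C, and Section 5 its classification accuracy. We end with a discussion.

## 2 Definitions

### 2.1 Model and objectives

There is a fixed number of classes $N(\mu_z,\Sigma_z)$ in $\mathbb R^d$, each with a training set $\mathcal D_z$ of $n$ independent samples. Throughout, $m=n-1$ and $\gamma=d/m\to\gamma_0\in(0,\infty)$. The eigenvalues of all $\Sigma_z$ lie in a fixed compact subset of $(0,\infty)$. We write $\langle X\rangle=d^{-1}\operatorname{Tr}X$, and $\|X\|$ for the operator norm. The positive constants $c,C$ do not depend on $d$ and may change between lines. The squared separation of two classes is
$$\Delta_{yz}^2=|\mu_y-\mu_z|^2+\operatorname{Tr}(\Sigma_y-\Sigma_z)^2 .$$

A *learner* maps a training set $\mathcal D$ to a probability density $q(\cdot|\mathcal D)$. Its classifier assigns $x$ to $\operatorname{argmax}_z q(x|\mathcal D_z)$. Error probabilities refer to both the training sets and the new sample, with equally likely classes.

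Let $\varphi$ be the density of $N(0,I)$. We measure predictive quality by the *gain*
$$g(x,\mathcal D)=\log\frac{q(x|\mathcal D)}{\varphi(x)}. \tag{1}$$
The gain *on* $\Sigma$ is (1) with $x$ and $\mathcal D$ drawn independently from $N(0,\Sigma)$.

Fix any sequence $\varepsilon\to0$ such that
$$G=n\varepsilon^4/4\to\infty .$$
The learner may know $\varepsilon$. A sequence of covariances is *weakly correlated* if
$$\|\Sigma-I\|\le3\varepsilon,\qquad\langle\Sigma-I\rangle=o(\varepsilon^2),\qquad\langle(\Sigma-I)^2\rangle=(1+o(1))\varepsilon^2. \tag{2}$$
The squared distance $d\varepsilon^2$ from white noise can thus have any order strictly between $\sqrt d$ and $d$. We will see that $G$ is the largest gain that can be guaranteed on such data.

### 2.2 Wishart learners and their hyperparameters

Let $\hat X$ be the sample mean and $S=m^{-1}\sum_i(x_i-\hat X)(x_i-\hat X)^T$. Take a flat prior for the mean, and a Wishart prior with $r$ degrees of freedom and seed matrix $kI$ for the precision. Put $N=r+n$, $\Xi=mS+k^{-1}I$ and $w=\sqrt{n/(n+1)}\,(x-\hat X)$. The predictive density is [1]
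$$q(x|\mathcal D)=\Big(\frac{n}{\pi(n+1)}\Big)^{d/2}\frac{\Gamma(N/2)}{\Gamma((N-d)/2)}\,\frac{(1+w\cdot\Xi^{-1}w)^{-N/2}}{\sqrt{\operatorname{Det}\Xi}}. \tag{3}$$
A *Wishart learner* uses (3), with $k>0$ and $N>d$ chosen as arbitrary functions of $\mathcal D$. For $r\le d-1$ the prior is improper, but (3) is still a density. We use the coordinates
$$\alpha=m/N,\qquad s=Nk,$$
and include the limit $\alpha=0$, where $w\sim N(0,I/s)$. All formulae at $\alpha=0$ are understood by continuity.

*Model C* is the Wishart learner that minimizes
$$\Omega(\alpha,s)=\frac1\alpha\langle\log(I+\alpha sS)\rangle-\log s+J(\alpha) \tag{4}$$
over $s>0$ and $0\le\alpha<\bar\alpha=\min(1,1/\gamma)$, where
$$J(\alpha)=-\int_0^1\log\big(1-\alpha u-\gamma\alpha(1-u)\big)\,du. \tag{5}$$
We show in Section 4.5 that evidence maximization amounts asymptotically to minimizing (4) with $J$ replaced by
$$J_{\rm ev}(\alpha)=-\int_0^1\!\!\int_0^1\log(1-\alpha u-\gamma\alpha u')\,du\,du'. \tag{6}$$
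Model C therefore replaces an average over the unit square by an average over its diagonal $u'=1-u$.

### 2.3 Statements to be proved

**Theorem 1.** *Suppose that a learner's classification error tends to zero for every sequence of pairs of zero-mean classes with $\|\Sigma_z-I\|\le3\varepsilon$ and $\liminf\Delta_{12}^2/(d\varepsilon^2)>0$. Assume one of the following.*

*(a) It is a Wishart learner. In this case put $K=1$.*

*(b) There is $K\ge1$ with this property: for every $K'>K$ and every sequence of zero-mean classes with $\|\Sigma-I\|\le3\varepsilon$, the function $\log q(x|\mathcal D)+K'|x|^2/2$ is finite and convex with probability tending to one.*

*Then on some weakly correlated sequence the gain is at most $(\eta_K+o_P(1))G$, where*
$$\eta_K=\frac{4-K+\sqrt{K^2+8K}}8<1,\qquad\eta_1=\frac34 .$$

Condition (b) holds for every mixture of Gaussians with covariances at least $I/K$, because mixtures of log-convex functions are log-convex. The means and mixing weights may depend on the data in any way. In particular, $K=1$ covers every Bayesian or empirical Bayes method whose prior is supported on $\|\Sigma-I\|=o(1)$.

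**Theorem 2.** *(i) The classification error of model C tends to zero whenever $\min_{y\ne z}\Delta_{yz}^2/\sqrt d\to\infty$. The means are arbitrary, and the correlations need not be weak.*

*(ii) Model C has gain $(\frac34+o_P(1))G$ on every weakly correlated sequence, and satisfies (b) with $K=1$.*

Since $d\varepsilon^2/\sqrt d\to\infty$, the constant $3/4$ is sharp both in case (a) and in case (b) with $K=1$. The benchmarks $G$ and $\sqrt d$ are justified as follows.

**Proposition 3.** *(i) Every learner has gain at most $(1+o_P(1))G$ on some weakly correlated sequence. With the evidence-maximizing hyperparameters of model A or B, density (3) has gain $(1+o_P(1))G$ on every such sequence.*

*(ii) For any constant $C_0$, no classifier of any kind has vanishing error on all pairs of zero-mean classes with spectra in $[\frac12,2]$ and $\Delta_{12}^2\ge C_0\sqrt d$.*

## 3 The limit on the predictive gain

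Consistency requires each class to score best under its own training set. This is the defining property of a proper scoring rule, and the last step of our proof is an envelope argument of the kind used in that theory [12]. The main task is to control an arbitrary predictive density on samples from a *different* class.

### 3.1 An integrable family of class covariances

Let $\Theta$ be strictly lower triangular, with independent $N(0,1/d)$ entries below the diagonal. For $a\in(0,1]$, generate a vector from independent standard normal variables $\xi_j$ by
$$x_j=a\varepsilon\sum_{i<j}\Theta_{ji}x_i+\sigma_{aj}\xi_j,\qquad\sigma_{aj}^2=1-a^2\varepsilon^2\frac{j-1}d. \tag{7}$$
Given $\Theta$, its law is $N(0,\Sigma_a)$, with $\Sigma_a=(I-a\varepsilon\Theta)^{-1}\operatorname{diag}(\sigma_{aj}^2)(I-a\varepsilon\Theta)^{-T}$. We use the same $\Theta$ for all $a$. Let $\mathcal D_a$ and $x^a$ denote training sets and new samples from these laws, all independent given $\Theta$.

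The Wigner matrix $H=\Theta+\Theta^T$ has $\|H\|\to2$ and $\langle H^2\rangle\to1$ in probability, and $\|\Theta\|=O_P(1)$. Hence
$$\|\Sigma_a-I-a\varepsilon H\|=O_P(\varepsilon^2),\qquad\langle(\Sigma_a-I)(\Sigma_b-I)\rangle=(ab+o_P(1))\varepsilon^2. \tag{8}$$

We need two moment bounds, averaged over $\Theta$. For $x=x^b$, put $T_j=\sum_{i\le j}(x_i^2-1)$ and $e_j=b^2\varepsilon^2T_{j-1}/d$. Given the earlier coordinates, $x_j$ is $N(0,1+e_j)$. Thus $\mathbb ET_j=0$ and $\mathbb ET_j^2\le(1+C\varepsilon^2/d)\,\mathbb ET_{j-1}^2+2$, so
$$\mathbb Ee_j=0,\qquad\mathbb Ee_j^2\le C\varepsilon^4/d,\qquad\mathbb ET_d^2\le Cd .$$
In particular $\langle\Sigma_b-I\rangle=\mathbb E[T_d|\Theta]/d=o_P(\varepsilon^2)$. With (8), this shows that $\Sigma_b$ at $b=1$ satisfies (2) in probability.

Next let $x'$ be a member of $\mathcal D_a$, and put $U_j=\sum_{i\le j}x_ix_i'$. Given the earlier coordinates of both vectors, $(x_j,x_j')$ is a centred Gaussian pair, with variances $1+e_j$ and $1+e_j'$ and covariance $ab\varepsilon^2U_{j-1}/d$. Therefore
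$$\mathbb EU_j^2\le(1+C\varepsilon^2/d)\,\mathbb EU_{j-1}^2+1+C\varepsilon^4/d,$$
which gives $\mathbb EU_j^2\le(1+C\varepsilon^2)j$.

Fix $a$, and let $p_b$ be the conditional density of $x^b$ given $\mathcal D_a$. The likelihood factorizes over the rows of $\Theta$. Given $\mathcal D_a$, these rows are therefore independent Gaussian vectors, with covariances
$$V_j=\Big(dI+a^2\varepsilon^2\sigma_{aj}^{-2}\sum_{x'\in\mathcal D_a}x'_{<j}x_{<j}'^{\,T}\Big)^{-1}.$$
Under $p_b$, the coordinate $x_j$ is then conditionally Gaussian, with variance
$$\nu_j=\sigma_{bj}^2+b^2\varepsilon^2\,x_{<j}\cdot V_jx_{<j}=1+e_j-f_j .$$
Since $I-X\preceq(I+X)^{-1}\preceq I$ for $X\succeq0$,
$$0\le f_j\le\frac{a^2b^2\varepsilon^4}{(1-\varepsilon^2)d^2}\sum_{x'\in\mathcal D_a}(x_{<j}\cdot x'_{<j})^2 .$$
The bound on $U_j$ gives $\sum_j\mathbb Ef_j\le2a^2b^2G(1+C\varepsilon^2)$.

We have $\nu_j\ge1-\varepsilon^2$. Hence $(1-\nu_j)^2\le2\varepsilon^2f_j+2e_j^2$ and $-\log\nu_j\le1-\nu_j+(1-\nu_j)^2$. Using $\mathbb Ex_j^2=1$, we obtain
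$$\mathbb E\log\frac{p_b(x^b)}{\varphi(x^b)}=-\frac12\sum_j\mathbb E\log\nu_j\le a^2b^2G(1+C\varepsilon^2)+C\varepsilon^4. \tag{9}$$
Relations (8) and (9) use only $\varepsilon\to0$.

A Gaussian density nearly attains (9). Let $F=n^{-1}\sum_{x'\in\mathcal D_a}x'x'^T-I$. For $b'\in(0,1]$, put $\beta=ab'\varepsilon^2n/d$, and let $\varphi_{b'}$ be the centred Gaussian density with precision $I-\beta F$. On the event $\|\beta F\|>\varepsilon$, whose probability vanishes, put $\varphi_{b'}=\varphi$ instead. Expanding the determinant gives
$$\log\frac{\varphi_{b'}(x)}{\varphi(x)}=\frac\beta2(x\cdot Fx-\operatorname{Tr}F)-\frac{\beta^2}4\operatorname{Tr}F^2+O_P(d\varepsilon^6).$$
Here $\operatorname{Tr}F^2=(1+o_P(1))d^2/n$. By Chebyshev's inequality,
$$x^b\cdot Fx^b-\operatorname{Tr}F=\operatorname{Tr}(\Sigma_a-I)(\Sigma_b-I)+O_P(\sqrt d).$$
It follows from (8) that
$$\log\frac{\varphi_{b'}(x^b)}{\varphi(x^b)}=\big(a^2(2bb'-b'^2)+o_P(1)\big)G. \tag{10}$$

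By Markov's inequality, any density depending only on $\mathcal D_a$ is at most $O_P(1)\,p_b$ at the point $x^b$. So (10) with $b'=b$ shows that $\log(p_b/\varphi)(x^b)\ge(a^2b^2-o_P(1))G$. The negative part of this logarithm has mean at most one. Together with (9), this forces
$$\log\frac{p_b(x^b)}{\varphi(x^b)}=(a^2b^2+o_P(1))G. \tag{11}$$

For a given learner, define
$$\mathcal G(a)=\sup\Big\{u:\ \limsup_{d\to\infty}\mathbb P\big(g(x^a,\mathcal D_a)\ge uG\big)>0\Big\}.$$
Markov's inequality and (11) give $\mathcal G(a)\le a^4$.

If $\mathcal G(1)\le\eta$, then $\mathbb P(g(x^1,\mathcal D_1)>(\eta+\tau_d)G)\to0$ for some $\tau_d\to0$. Fixing a typical $\Theta$ in each dimension yields a deterministic weakly correlated sequence with gain at most $(\eta+o_P(1))G$. This proves the first claim of Proposition 3(i), and reduces Theorem 1 to showing $\mathcal G(1)\le\eta_K$.

### 3.2 An extrapolation inequality

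**Lemma 4.** *Let $K\ge1$, let $f(x)+(K-1)|x|^2/2$ be finite and convex, and let $\int e^f\varphi\le1$. Suppose that $f\ge-L$ on a set $A$ and $f\le U$ on a set $A'$, where $\varphi(A)\ge e^{-\delta_0}$ and $\varphi(A')\ge e^{-\delta}$. Then for all $\lambda>0$,*
$$-(1+\lambda)L\le\lambda U+\big((1+\lambda)\sqrt{\delta_0}+\lambda\sqrt\delta\big)^2+(K-1)\lambda(1+\lambda)\big(\sqrt{\delta_0}+\sqrt\delta\big)^2. \tag{12}$$

*Proof.* Let $W$ be a Brownian motion in $\mathbb R^d$. For a drift $u$ adapted to $W$, put $X^u=W_1+\int_0^1u_t\,dt$ and $\|u\|_*^2=\frac12\mathbb E\int_0^1|u_t|^2dt$. We use two facts from [13, 14].

- The relative entropy of the law of $X^u$ with respect to $\varphi$ is at most $\|u\|_*^2$.
- If $\varphi(A)>0$, Föllmer's drift achieves $X^u\in A$ almost surely, with $\|u\|_*^2=-\log\varphi(A)$.

Föllmer's drift is the gradient of the logarithm of the heat-smoothed indicator of $A$, evaluated along the process. This vector field is smooth for $t<1$, so the process is a strong solution and can be built on any given $W$.

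Take such drifts $u,u'$ for $A,A'$, on the same $W$. Put $X=X^u$, $X'=X^{u'}$ and $Z=(1+\lambda)X-\lambda X'$. The point $X$ lies between $X'$ and $Z$, so convexity gives
$$-(1+\lambda)L\le(1+\lambda)f(X)\le\lambda U+f(Z)+\tfrac12(K-1)\lambda(1+\lambda)|X-X'|^2 .$$
The vector $Z$ is generated by the drift $(1+\lambda)u-\lambda u'$. Since $\int e^f\varphi\le1$, the variational formula for relative entropy gives $\mathbb Ef(Z)\le\|(1+\lambda)u-\lambda u'\|_*^2$. Also $\frac12\mathbb E|X-X'|^2\le\|u-u'\|_*^2$. Taking expectations and using the triangle inequality proves (12). ∎

Inequality (12) is homogeneous in $(L,U,\delta_0,\delta)$. For $\delta_0=0$ and $L,\delta>0$, the choice $\lambda=\sqrt{L/(K\delta)}$ turns it into
$$U\ge\delta-\big(\sqrt L+\sqrt{K\delta}\big)^2. \tag{13}$$

### 3.3 The case of bounded curvature

Assume (b). Fix $0<b<a\le1$ and $u<\mathcal G(a)$. Along a subsequence, with probability at least $c$, the training set $\mathcal D_a$ satisfies
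$$p_a\{x:\ g(x,\mathcal D_a)\ge uG\}\ge c. \tag{14}$$
We restrict attention to these training sets, and discard further events of vanishing probability.

By (10) and (11), for each $t\in\{a,b\}$ there is a set $E_t$ with $p_t(E_t)\to1$ on which, uniformly,
$$\log(\varphi_a/\varphi)=\big(a^3(2t-a)+o(1)\big)G,\qquad\log(p_t/\varphi_a)=\big(a^2(a-t)^2+o(1)\big)G .$$
Put $f=\log(q(\cdot|\mathcal D_a)/\varphi_a)$. The set $A=E_a\cap\{g\ge uG\}$ has $\varphi_a(A)\ge e^{-o(G)}$, and on it $f\ge-(a^4-u+o(1))G$.

Suppose that $p_b\{g\le u'G\}\ge\frac12$ for some fixed $u'$. Then $A'=E_b\cap\{g\le u'G\}$ satisfies
$$\varphi_a(A')\ge e^{-(a^2(a-b)^2+o(1))G},\qquad f\le\big(u'-a^3(2b-a)+o(1)\big)G\ \text{ on }A' .$$
The precision of $\varphi_a$ is within $\varepsilon$ of $I$. After whitening $\varphi_a$, we may therefore apply Lemma 4 with any $K'>K$. We divide by $G$, and let $d\to\infty$ and then $K'\downarrow K$. By (13),
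$$u'\ge a^2b^2-\big(\sqrt{a^4-u}+\sqrt K\,a(a-b)\big)^2 .$$
For any smaller $u'$, the supposition thus fails for all the retained training sets once $d$ is large. Hence $\limsup\mathbb P(g(x^b,\mathcal D_a)>u'G)>0$.

We now use consistency. The hypothesis holds for all sequences, so it holds uniformly over pairs with $\|\Sigma_z-I\|\le3\varepsilon$ and $\Delta^2\ge cd\varepsilon^2$. By (8), the pair $(\Sigma_a,\Sigma_b)$ is of this kind with probability tending to one. So $g(x^b,\mathcal D_b)\ge g(x^b,\mathcal D_a)$ with probability tending to one, and $\mathcal G(b)\ge u'$. Letting $u\uparrow\mathcal G(a)$ gives
$$\mathcal G(b)\ge a^2b^2-\Big(\sqrt{a^4-\mathcal G(a)}+\sqrt K\,a(a-b)\Big)^2. \tag{15}$$

Let $\eta=\sup_a\mathcal G(a)/a^4\le1$. If $\eta=-\infty$ there is nothing to prove. Otherwise put $b=ta$ in (15), divide by $a^4$, and take the supremum over $a$:
$$\eta t^4\ge t^2-\big(\sqrt{1-\eta}+\sqrt K(1-t)\big)^2,\qquad0<t<1 .$$
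The two sides agree at $t=1$. Comparing their derivatives there gives
$$2\eta-1\le\sqrt{K(1-\eta)},$$
which is equivalent to $\eta\le\eta_K$. This proves Theorem 1 under (b).

### 3.4 The case of Wishart learners

Condition (b) was used only for training sets that satisfy (14). For density (3), direct differentiation gives
$$-\nabla^2\log q\preceq N\Xi^{-1}\preceq sI. \tag{16}$$
It therefore suffices to show that (14) forces $s\le1+o(1)$, outside an event of vanishing probability.

By the Marchenko–Pastur law [16], there is $\kappa>0$ such that, with probability tending to one, the largest $\lfloor\kappa d\rfloor$ eigenvalues of $S$ exceed $1+\kappa$ and the smallest $\lfloor\kappa d\rfloor$ lie below $1-\kappa$. We may also assume $\|S\|\le C$. Let $\Pi_\pm$ project on corresponding sets of eigenvectors. Since $\|\Sigma_a-I\|=o_P(1)$ and $|\hat X|=O_P(1)$, we may add to the definition of $E_a$ the two conditions
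$$|\Pi_\pm w|^2=(1+o(1))\kappa d. \tag{17}$$
On $A$ we have $q\ge e^{-CG}p_a$, and $G=o(d)$. So (17) has probability at least $e^{-o(d)}$ under $q$.

Under $q$, we can write $w=(I+mkS)^{1/2}\xi/\sqrt{k\zeta}$, with $\xi\sim N(0,I)$ and an independent $\zeta\sim\chi^2_{N-d}$. When $\alpha=0$, read $mk=0$ and $k\zeta=s$. Thus
$$\frac{|\Pi_+w|^2}{|\Pi_-w|^2}\ge\frac{1+mk(1+\kappa)}{1+mk(1-\kappa)}\,\frac{|\Pi_+\xi|^2}{|\Pi_-\xi|^2}.$$
Any fixed relative deviation of $|\Pi_\pm\xi|^2$ from $\kappa d$ has probability at most $e^{-cd}$. Hence $mk\to0$. Then (17) requires $k\zeta=1+o(1)$ with probability at least $e^{-o(d)}$, which settles the case $\alpha=0$.

For $\alpha>0$, suppose $s\ge1+\tau$ along a subsequence, with $\tau>0$ fixed. Since $kd\to0$, we have $k(N-d)\ge1+\tau/2$ and $(N-d)/d\to\infty$. The event $k\zeta=1+o(1)$ then has probability at most $e^{-c(N-d)}$, a contradiction. This completes the proof of Theorem 1.

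## 4 Phenomenology of model C

### 4.1 Expressions for the predictive probability

For $X\succeq0$ and $0\le\alpha<\operatorname{rank}(X)/d$, put
$$M_X(\alpha)=\min_{s>0}\big\{\alpha^{-1}\langle\log(I+\alpha sX)\rangle-\log s\big\}.$$
The expression is strictly convex in $\log s$. Its minimizer $s_X(\alpha)$ solves $\langle sX(I+\alpha sX)^{-1}\rangle=1$, and increases with $\alpha$. Differentiation gives $(\alpha M_X)'=1-\log s_X$, so
$$M_X(\alpha)=1-\frac1\alpha\int_0^\alpha\log s_X(u)\,du. \tag{18}$$

Model C minimizes $\Omega(\alpha)=M_S(\alpha)+J(\alpha)$. Define
$$L(\alpha)=\langle\log(I+\alpha s_S(\alpha)S)\rangle,\qquad Y(\alpha)=\int_0^\alpha\frac{du}{(1-u)(1-\gamma u)} .$$
Then $M_S'=(\alpha-L)/\alpha^2$, while (5) gives $J'=(Y-\alpha)/\alpha^2$ and $J(0)=0$. Consequently
$$J=1-\log(1-\gamma\alpha)-\frac{1-\alpha}\alpha Y,\qquad\Omega'=\frac{Y-L}{\alpha^2}. \tag{19}$$
In the original hyperparameters, an interior minimizer thus solves
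$$\operatorname{Tr}(mS\,\Xi^{-1})=\frac{md}N,\qquad\log\operatorname{Det}(k\Xi)=\frac{md}{m-d}\log\frac{N-d}{N-m},$$
with the last expression read as $m^2/(N-m)$ if $m=d$.

Now let $\ell=-\frac2d\log q(x|\mathcal D)-\log2\pi$ be the rescaled loss. Put
$$\sigma=(1-\gamma\alpha)s,\qquad Q=\frac1d\,w\cdot(I+\alpha sS)^{-1}w,\qquad\Phi_\alpha(t)=\frac{\log(1+\gamma\alpha(t-1))}{\gamma\alpha}.$$
Stirling's formula in (3) gives, uniformly for $\gamma\alpha$ bounded away from one,
$$\ell=1-\log\sigma+\langle\log(I+\alpha sS)\rangle+\Phi_\alpha(\sigma Q)+O(1/d). \tag{20}$$
For $s=s_S(\alpha)$, relations (19) turn this into
$$\ell=\Omega(\alpha)+\alpha(1-\alpha)\Omega'(\alpha)+\Phi_\alpha(\sigma Q)+O(1/d). \tag{21}$$
This identity is the reason for the choice (5). Its second term vanishes at any minimizer of $\Omega$, including $\alpha=0$. We will see that $\sigma Q\approx1$ for a sample from the training class, so the minimum of the criterion is itself the predictive loss, up to small errors.

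### 4.2 The range of the hyperparameters

We first show that the minimizer stays away from $\bar\alpha$. Rudelson and Vershynin [15] proved the following for a $p'\times p$ standard Gaussian matrix with $p'\ge p$. Its least singular value is below $\vartheta(\sqrt{p'}-\sqrt{p-1})$ with probability at most $(C\vartheta)^{p'-p+1}+e^{-cp'}$.

Take $p=\min(m,d)$ and $p'=\max(m,d)$, and let $\lambda_1\le\dots\le\lambda_p$ be the nonzero eigenvalues of $S$. Apply the bound to the Gaussian matrix underlying $S$, with $j-1$ columns deleted. Interlacing and a union bound show that, for any $\tau>0$, there are constants such that with probability at least $1-\tau-o(1)$,
$$\|S\|\le C,\qquad\lambda_j\ge c\Big(\frac{p'-p+j}{p'}\Big)^2\quad\text{for all }j. \tag{22}$$

On this event, put $t=\alpha s_S(\alpha)$, $x=1-\alpha/\bar\alpha$, $\omega=p/p'$ and $z(x)=1-\omega+\omega x$. With $j=\lfloor px/2\rfloor+1$, the equation for $s_S$ gives
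$$x=\frac1p\sum_i\frac1{1+t\lambda_i}\le\frac x2+\frac1{t\lambda_j}.$$
Hence $t\le C/(x\,z(x)^2)$, and $L/\bar\alpha\le C-\log x-2\log z(x)$. A change of variable gives $Y/\bar\alpha=\int_x^1dy/(y\,z(y))$. So for $x\le1/3$,
$$\frac{Y-L}{\bar\alpha}\ge\int_x^1\frac{\omega(1-3y)}{y\,z(y)}\,dy-C\ge\omega\log\frac1x-C .$$
This is positive for small $x$.

By (19), there is therefore a constant $\alpha_1<\min(1,1/\gamma_0)$ such that every minimizer lies in $[0,\alpha_1]$. We take $\alpha_1>1/(1+\gamma_0)$. The bound on $t$ and monotonicity give $c\le s_S\le C$ on this interval. With sample-dependent constants, the same argument shows that a minimizer exists almost surely.

From here on we work on the event (22), with $\alpha\in[0,\alpha_1]$. Since $\tau$ is arbitrary, this suffices for statements in probability.

### 4.3 From sample to population covariances

We claim that, for deterministic symmetric $V$ with $\|V\|\le C$, uniformly in $\alpha$,
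$$(1-\gamma\alpha)s_S=s_\Sigma+O_P(1/d),\qquad\langle V(I+\alpha s_SS)^{-1}\rangle=\langle V(I+\alpha s_\Sigma\Sigma)^{-1}\rangle+O_P(1/d). \tag{23}$$
These are forms of the Marchenko–Pastur equation [16]. We derive them by the standard Gaussian method (see e.g. [17]), because we need uniformity down to $\alpha=0$.

Write $S=m^{-1}\sum_{i\le m}y_iy_i^T$ with independent $y_i\sim N(0,\Sigma)$. For $t$ in a fixed interval $[0,C]$, put $R=(I+tS)^{-1}$ and $h_V(t)=\langle VSR\rangle$. The differential of $h_V$ with respect to $S$ is $\langle VR\,dS\,R\rangle$. So the squared gradients of $h_V$ and $\partial_th_V$ in the underlying standard normal variables are at most $C(1+\|S\|^3)/d^2$. By the Gaussian Poincaré inequality, both have variance $O(d^{-2})$. Integrating in $t$ gives
$$\sup_t|h_V-\mathbb Eh_V|=O_P(1/d).$$

Gaussian integration by parts gives
$$\mathbb E[SR]=\Sigma\,\mathbb E\big[(1-\gamma th_I)R\big]-\frac tm\Sigma\,\mathbb E[RSR].$$
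Put $\theta=t(1-\gamma t\,\mathbb Eh_I)$, which is nonnegative because $\operatorname{rank}S\le m$. We use $I-R=tSR$ and the variance bound on $h_I$ to solve for $\mathbb ER$. Adding the fluctuation of $\langle VR\rangle=\langle V\rangle-th_V$, we find, uniformly in $t$,
$$\langle VR\rangle=\langle V(I+\theta\Sigma)^{-1}\rangle+O_P(t/d).$$

At $t=\alpha s_S(\alpha)$ we have $th_I=\alpha$, so $\theta=\alpha\sigma+O_P(\alpha/d)$ with $\sigma=(1-\gamma\alpha)s_S$. Taking $V=I$ and dividing by $\alpha$ gives
$$\langle\sigma\Sigma(I+\alpha\sigma\Sigma)^{-1}\rangle=1+O_P(1/d).$$
The derivative of the left side in $\sigma$ is bounded below on bounded intervals, and $c\le s_\Sigma\le C$ because $\alpha_1<1$. Both parts of (23) follow.

Combining (18) and (23), we obtain
$$\Omega=\Omega_\Sigma+O_P(1/d),\qquad(\alpha\Omega)'=(\alpha\Omega_\Sigma)'+O_P(1/d), \tag{24}$$
where
$$\Omega_\Sigma(\alpha)=M_\Sigma(\alpha)+J(\alpha)+\frac1\alpha\int_0^\alpha\log(1-\gamma u)\,du .$$
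We have $\Omega_\Sigma(0)=1+\log\langle\Sigma\rangle$. Expanding the logarithms gives
$$\Omega_\Sigma(\alpha)-\Omega_\Sigma(0)=\sum_{j\ge2}\frac{\gamma+\dots+\gamma^{j-1}}{j(j+1)}\alpha^j-\frac1\alpha\int_0^\alpha\log\big[(1-u)s_\Sigma(u)\langle\Sigma\rangle\big]du. \tag{25}$$

Let $v=\langle\Sigma^2\rangle/\langle\Sigma\rangle^2-1$. To estimate the last integrand, rescale so that $\langle\Sigma\rangle=1$. Expand $\lambda\mapsto s\lambda/(1+us\lambda)$ to second order about $\lambda=1$ in the equation for $s=s_\Sigma(u)$. For some $\lambda_*$ between the extreme eigenvalues,
$$(1-u)s-1=\frac{(1+us)s^2}{(1+us\lambda_*)^3}\,uv .$$
The integrand therefore lies between $cuv$ and $Cuv$, and equals $uv(1+O(u))$. Hence
$$c\alpha^2-Cv\alpha\le\Omega_\Sigma(\alpha)-\Omega_\Sigma(0)\le C\alpha^2-cv\alpha, \tag{26}$$
and, with errors $O(\alpha^3+v\alpha^2)$,
$$\Omega_\Sigma(\alpha)-\Omega_\Sigma(0)\simeq\frac{\gamma\alpha^2}6-\frac{v\alpha}2,\qquad(\alpha\Omega_\Sigma)'-\Omega_\Sigma(0)\simeq\frac{\gamma\alpha^2}2-v\alpha. \tag{27}$$

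Taking $\alpha$ to be a small multiple of $v$ in (26) shows that $\min\Omega_\Sigma\le\Omega_\Sigma(0)-cv^2$. By (24), the hyperparameter $\hat\alpha$ of model C minimizes $\Omega_\Sigma$ to within $O_P(1/d)$. The lower bound in (26) then gives
$$\hat\alpha\le Cv+O_P(d^{-1/2}),\qquad v\le C\hat\alpha+O_P(d^{-1/2}). \tag{28}$$

### 4.4 The quadratic form of a new sample

Let $x=\mu_y+\xi$ come from class $y$, and put $\chi=|\xi|^2/\operatorname{Tr}\Sigma_y=1+O_P(d^{-1/2})$. Evaluate it under the density trained on class $z$, with any data-dependent $\alpha_z\in[0,\alpha_1]$ and $s=s_{S_z}(\alpha_z)$. Define
$$P_z=s_{\Sigma_z}(\alpha_z)\big(I+\alpha_zs_{\Sigma_z}(\alpha_z)\Sigma_z\big)^{-1},\qquad\rho_z=\langle\Sigma_yP_z\rangle,\qquad\epsilon_z=\frac{\alpha_z}{\sqrt d}+\frac1d .$$
Then $\langle\Sigma_zP_z\rangle=1$, so $\rho_y=1$. In general $c\le\rho_z\le C$.

The matrix $R=(I+\alpha_zsS_z)^{-1}$ satisfies $cI\preceq R\preceq I$ and $\|I-R\|\le C\alpha_z$. Write $\xi\cdot R\xi=|\xi|^2-\xi\cdot(I-R)\xi$, and condition on the training set. This gives
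$$\xi\cdot R\xi=\chi\operatorname{Tr}(\Sigma_yR)+O_P(\alpha_z\sqrt d).$$
With $b=\mu_y-\hat X_z$, the remaining terms of the quadratic form are $b\cdot Rb\ge c|b|^2$ and $2\xi\cdot Rb=O_P(|b|)$. Moreover $|\hat X_z-\mu_z|=O_P(1)$. Put $\delta_z=\min(1,|\mu_y-\mu_z|^2/d)$. Using (23) with $V=\Sigma_y$, we get
$$\sigma_yQ_y=\chi+O_P(\epsilon_y),\qquad\sigma_zQ_z\ge\chi\rho_z+c\delta_z-O_P(\epsilon_z). \tag{29}$$

### 4.5 Hyperparameters: model C versus evidence maximization

Let $\Sigma$ be weakly correlated, so that $v=(1+o(1))\varepsilon^2$ and $1/d=o(\varepsilon^4)$. Suppose that $\alpha=(\vartheta+o_P(1))\varepsilon^2/\gamma$ for a constant $\vartheta$, and $s=s_S(\alpha)$. By (21), (24), (27) and (29), a new sample from the same class has
$$\ell=\log\langle\Sigma\rangle+\chi+\big(\tfrac12\vartheta^2-\vartheta+o_P(1)\big)\varepsilon^4/\gamma .$$
The loss of $\varphi$ is $\chi\langle\Sigma\rangle$, which by (2) equals $\log\langle\Sigma\rangle+\chi+o_P(\varepsilon^4)$. Hence
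$$g=(2\vartheta-\vartheta^2+o_P(1))\,G. \tag{30}$$

For model C, (28) gives $\hat\alpha=O_P(\varepsilon^2)$. Then (24) and (27) give $\vartheta=3/2$, and the gain is $(\frac34+o_P(1))G$. Whenever $\|\Sigma-I\|\to0$, (28) and (23) give $s\to1$ in probability, so (16) implies condition (b) with $K=1$. This proves Theorem 2(ii).

For evidence maximization, put $m'=n$ in model A and $m'=n-1$ in model B. The part of the negative log-evidence of [1] that depends on $(k,r)$ is
$$-\frac{dm'}2\log k+\frac{r+m'}2\log\operatorname{Det}(I+mkS)-\sum_{j=1}^d\log\frac{\Gamma((r+m'-j+1)/2)}{\Gamma((r-j+1)/2)},$$
with $r\ge d$ and the limit $r\to\infty$ included. Write each summand as an integral of the digamma function, which equals $\log t+O(1/t)$. After division by $dm'/2$, the expression becomes (4) with $J_{\rm ev}$ in place of $J$, up to a constant and a uniform $O(1/d)$ term that does not depend on $k$.

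Its arguments are $\alpha'=m'/(r+m')\le\alpha_1$ and $s'=mk/\alpha'$. These equal $\alpha$ and $s$ up to factors $1+O(1/d)$, which change (20) by only $O_P(1/d)$.

With $J_{\rm ev}$, the power series in (25) is replaced by
$$\int_0^1\!\!\int_0^1\log\Big(1+\frac{\gamma\alpha^2uu'}{1-\alpha u-\gamma\alpha u'}\Big)du\,du' .$$
This lies between $c\alpha^2$ and $C\alpha^2$, and equals $\gamma\alpha^2/4+O(\alpha^3)$. The same argument now gives $\vartheta=1$, and (30) completes the proof of Proposition 3(i). For weak correlations, model C therefore uses two thirds of the degrees of freedom $r$ selected by the evidence.

Since its gain exceeds $\frac34G$, model A fails the consistency hypothesis of Theorem 1. So does model B. For zero-mean classes its additional exponential factor changes each log-score by $O_P(1)$, which does not affect the derivation of (15).

## 5 Classification accuracy

### 5.1 Separations above order $\sqrt d$

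We prove Theorem 2(i). Fix classes $y\ne z$, draw $x$ from class $y$, and let $\alpha_y,\alpha_z$ be the hyperparameters of model C. We must show that $\ell_z>\ell_y$ with probability tending to one.

The function $\Phi_\alpha$ is increasing. On compact subsets of $(0,\infty)$, its derivative is bounded above and below, and $\Phi_\alpha(t)\ge\log t+c(t-1)^2$. The last inequality follows from $\Phi_\alpha(1)=0$ and
$$\Phi_\alpha'(t)-\frac1t=\frac{(1-\gamma\alpha)(t-1)}{t\,(1+\gamma\alpha(t-1))}.$$
With minima taken over $[0,\alpha_1]$, relations (21), (24) and (29) now give
$$\begin{aligned}\ell_y&\le\min\Omega_{\Sigma_y}+\log\chi+O_P(\epsilon_y),\\ \ell_z&\ge\Omega_{\Sigma_z}(\alpha_z)+\log\rho_z+\log\chi+c(\rho_z-1)^2+c\delta_z-O_P(\epsilon_z).\end{aligned} \tag{31}$$

To compare these, put $s=s_{\Sigma_z}(\alpha_z)$ and $X=\Sigma_y/\rho_z-\Sigma_z$, so that $\langle P_zX\rangle=0$. The function $\Sigma\mapsto\alpha_z^{-1}\langle\log(I+\alpha_zs\Sigma)\rangle$ has derivative $\langle P_zX\rangle$ at $\Sigma_z$ in the direction $X$. Along the segment from $\Sigma_z$ to $\Sigma_y/\rho_z$, its second derivative is at most $-c\alpha_z\langle X^2\rangle$. Using $s/\rho_z$ as a trial value in the definition of $M_{\Sigma_y}(\alpha_z)$, we obtain
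$$\Omega_{\Sigma_y}(\alpha_z)\le\Omega_{\Sigma_z}(\alpha_z)+\log\rho_z-c\alpha_z\langle X^2\rangle .$$

Let $D=\langle(\Sigma_y-\Sigma_z)^2\rangle$, which is at most $2\langle X^2\rangle+C(\rho_z-1)^2$. Let $E=\Omega_{\Sigma_y}(\alpha_z)-\min\Omega_{\Sigma_y}\ge0$. Subtracting the two lines of (31) gives
$$\ell_z-\ell_y\ge c\Psi-O_P(\epsilon_y+\epsilon_z),\qquad\Psi=E+\alpha_zD+(\rho_z-1)^2+\delta_z. \tag{32}$$

It remains to show that $\Psi$ dominates the error, even when $\alpha_z$ is small. Put $h=D+\delta_z$ and $h_+=h+\alpha_y+\alpha_z$. By hypothesis $h\sqrt d\to\infty$. Write $v_y,v_z$ for the values of $v$ in the two classes. We collect three estimates.

1. From (26), $E\ge cv_y^2-Cv_y\alpha_z$. Hence $v_y\le C(\alpha_z+\sqrt E)$.
2. From (28), $\alpha_y\le Cv_y+O_P(d^{-1/2})$ and $v_z\le C\alpha_z+O_P(d^{-1/2})$.
3. The traceless part $X_0$ of $X$ has $\langle X_0^2\rangle\le C(v_y+v_z)$. The identity $\langle P_zX\rangle=0$ gives $\langle X\rangle^2\le C\langle X_0^2\rangle$. Hence $D\le C(v_y+v_z+(\rho_z-1)^2)$.

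Both $(\rho_z-1)^2$ and $\delta_z$ are bounded, and so are at most $C\sqrt\Psi$. Therefore
$$h_+\le C(\alpha_z+\sqrt\Psi)+O_P(d^{-1/2}).$$
The last term is $o_P(h_+)$. With probability tending to one, either $\alpha_z\ge ch_+$ or $\Psi\ge ch_+^2$. Since $\Psi\ge\alpha_zh$, both alternatives give $\Psi\ge chh_+$. On the other hand,
$$\epsilon_y+\epsilon_z\le h_+\Big(\frac1{\sqrt d}+\frac2{dh}\Big)=hh_+\cdot o(1).$$
The lower bound in (32) is thus positive with probability tending to one. A union bound over the classes proves Theorem 2(i).

### 5.2 Separations of order $\sqrt d$

For Proposition 3(ii), use the family (7) with $a=1$ and $\varepsilon^2=2C_0/\sqrt d$, so that $G$ is now bounded. Let the second class be $N(0,I)$. By (8), with probability tending to one, the spectra lie in $[\frac12,2]$ and $\Delta_{12}^2\ge C_0\sqrt d$.

Consider the joint law of both training sets and the new sample, averaged over $\Theta$, under each of the two possible labels. The relative entropy between these laws is the left side of (9) with $a=b=1$, which is at most $G+o(1)$.

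By the Bretagnolle–Huber inequality [18], the two error probabilities of any test between laws at relative entropy $I$ sum to at least $\frac12e^{-I}$. The average error over $\Theta$ is thus bounded away from zero, and so is the error for some admissible pair of classes. This proves Proposition 3(ii).

## 6 Discussion

For weakly correlated Gaussian classes, evidence maximization already achieves the best predictive gain that can be guaranteed. Theorem 1 shows that any class-wise Wishart rule which classifies consistently must give up a quarter of that gain on some such data. This applies equally to rules based on modified evidence or on cross-validated likelihood within each class. It also applies to rules that are consistent only at separations $\Delta^2\ge cd$, for each $c>0$, since $\varepsilon$ may tend to zero arbitrarily slowly.

Model C gives up exactly one quarter. It keeps the closed-form predictive density, and needs only the spectrum of each sample covariance matrix and a one-dimensional search. Classifiers that adjust thresholds jointly across classes, or that use unnormalized scores, are not subject to the bound.

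Our results are asymptotic, and assume Gaussian classes of equal size with bounded, well-conditioned covariances. We have not tested model C numerically. We do not know whether $\eta_K$ is sharp for $K>1$, nor the smallest predictive cost of consistency when correlations are strong.

## References

[1] M. Sheikh and A. C. C. Coolen. Accurate Bayesian data classification without hyperparameter cross-validation. arXiv:1712.09813.

[2] S. Geisser. Posterior odds for multivariate normal classifications. *J. R. Stat. Soc. B* 26 (1964).

[3] P. J. Brown, T. Fearn and M. S. Haque. Discrimination with many variables. *J. Amer. Statist. Assoc.* 94 (1999).

[4] S. Srivastava, M. R. Gupta and B. A. Frigyik. Bayesian quadratic discriminant analysis. *J. Mach. Learn. Res.* 8 (2007).

[5] J. H. Friedman. On bias, variance, 0/1-loss, and the curse-of-dimensionality. *Data Min. Knowl. Discov.* 1 (1997).

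[6] C. R. González and Y. S. Abu-Mostafa. Mismatched training and test distributions can outperform matched ones. *Neural Comput.* 27 (2015).

[7] M. Aoshima and K. Yata. High-dimensional quadratic classifiers in non-sparse settings. arXiv:1503.04549.

[8] Q. Yang and G. Cheng. Quadratic discriminant analysis under moderate dimension. arXiv:1808.10065.

[9] K. Elkhalil, A. Kammoun, R. Couillet, T. Y. Al-Naffouri and M.-S. Alouini. A large dimensional study of regularized discriminant analysis classifiers. arXiv:1711.00382.

[10] A. Bejaoui, K. Elkhalil, A. Kammoun, M.-S. Alouini and T. Al-Naffouri. Improved design of quadratic discriminant analysis classifier in unbalanced settings. arXiv:2006.06355.

[11] W. Wang, J. Wu and Z. Yao. High dimensional quadratic discriminant analysis: optimality and phase transitions. arXiv:2108.10802.

[12] L. J. Savage. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* 66 (1971).

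[13] H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Lect. Notes Control Inf. Sci.* 69 (1985).

[14] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49 (2013).

[15] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62 (2009).

[16] V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1 (1967).

[17] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur. A new approach for mutual information analysis of large dimensional multi-antenna channels. *IEEE Trans. Inf. Theory* 54 (2008).

[18] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* 47 (1979).
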